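\documentclass[9pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Latent gating and the catalog capacity of dot product recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We ask how many items a recommender can serve with $m$ latent units, and whether the latent activation changes the answer. Features are Gaussian, the relevant item is a copy of the user vector with noise of size $\sigma$, and the encoders are fixed before the catalog is drawn. If users and items share an encoder and are compared by cosine similarity, no activation serves more than $(C/\sigma)^me^{C/\sigma^2}$ items. If a gate may set some of the user's latent units to zero, then $\exp(cm/(\sigma^2\log m))$ items can be served, and over a wide range of precisions the counting bound on the number of codes is asymptotically attained in the exponent. Conversely, no pair of encoders serves more than $\exp(Cm^2\sigma^{-2}\log(2m/\sigma))$ items, whatever its precision or input dimension. For the softmax objective we find the exact order in the noise: for each fixed $m\ge2$ the optimum is $\Theta(1/\sigma)$, while linear encoders obtain only $m\log(1/\sigma)$.

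\section{Introduction}
Many recommender systems compress user and item features with an encoder and rank items by dot products of the resulting codes. Susman [Susman] asked whether theory can select the latent activation of such an encoder. That work requires the encoder to lower the dimension, to preserve the order of dot products and to preserve non-zero vectors, and it argues against activations with zeros, such as $ReLU$. Only constant encoders meet these requirements exactly (Section II), so activations have to be compared quantitatively. We compare them by the size $N$ of the catalog from which the relevant item can still be retrieved.

Earlier limits on latent dimension concern a fixed relevance pattern or assume a margin [Luan, Weller, Bangachev]. Without a margin, three dimensions can single out any one item of a known catalog, however large [Alon, Bangachev]. For correlated Gaussian pairs, the standard benchmark for contrastive objectives [Poole], the known analyses of low-dimensional codes use linear or quadratic encoders [Baptista, Gulati]. Our results for this benchmark are as follows.

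\begin{center}
\begin{tabular}{lll}
Encoders & $\log N$ & Softmax gain\\ \hline
Linear (classical) & $O(m\log(1/\sigma))$ & $\le m\log(1/\sigma)$\\
Shared, plus a user gate (Proposition 1) & $\ge cm\max\{1/\sigma,\ 1/(\sigma^2\log 2m)\}$ & $\ge cm/\sigma$\\
Shared, cosine similarity (Proposition 2) & $\le m\log(1/\sigma)+O(m+1/\sigma^2)$ & \\
Arbitrary (Propositions 3 and 4) & $\le Cm^2\sigma^{-2}\log(2m/\sigma)$ & $\le Cm^2(1/\sigma+\log m)$
\end{tabular}
\end{center}

Thus, even on isotropic Gaussian data, zeroing some of the user's units increases the information carried by each latent unit exponentially. The last row shows that both powers of $\sigma$ are optimal for every fixed $m\ge2$. To our knowledge, Proposition 3 is the first bound on the catalog size for single-item retrieval that needs no assumption on margin, precision or input dimension. We do not determine the power of $m$ at unlimited precision.

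Several ingredients have precedents. Encoding queries and items differently can shorten binary hashes [Neyshabur], and unreliable bits are masked in biometrics [Hollingsworth]. Our partition is of the kind used in locality-sensitive hashing [Andoni], and Proposition 2 adapts the hypercontractive argument of [Motwani]. The last two proofs borrow the exponential mechanism [McSherry] and recursive preconditioning [Kamath] from differential privacy.

\section{Desired mathematical behavior}
We first explain why exact order preservation must be relaxed. Let $1\le m<n$, and let $f:\R^n\to\R^m$ satisfy
$$\ip xu\le\ip xv\implies\ip{f(x)}{f(u)}\le\ip{f(x)}{f(v)}.$$
Put $h=f-f(0)$. Then $\ip{h(x)}{h(u)}=\ip{f(x)}{f(u)}-|f(0)|^2$ depends on $u$ only through $\ip xu$, and it vanishes when $x\perp u$. By Lemma 1 of [Susman], $h(x_0)=0$ for some $x_0\ne0$. For $x\notin\R x_0$, choose $v$ with $\ip xv=\ip{x_0}v=|x|^2$. Then $|h(x)|^2=\ip{h(x)}{h(v)}=\ip{h(x_0)}{h(v)}=0$. Repeating this with another $x_0$ shows that $f$ is constant.

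We use the following model instead. Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $0<\sigma\le1/2$, and put $\rho=\sqrt{1-\sigma^2}$. Let $X,W,Y_1,\dots,Y_N$ be independent with law $\gamma$. The user is $X$, the relevant item is $Y=\rho X+\sigma W$, and the $Y_i$ are the other items. Write $P_x$ for the law of $Y$ given $X=x$. A recommender consists of measurable encoders $f,g:\R^n\to\R^m$ and an item bias $b:\R^n\to\R$, with score
$$s(x,y)=\ip{f(x)}{g(y)}+b(y).$$
We want three things of it.

\begin{enumerate}
\item $m$ is small, and $f,g,b$ do not depend on the catalog.

The encoders have to generalize to new items, so they cannot memorize the answer.

\item The \emph{recall} $\Pr[s(X,Y)>\max_i s(X,Y_i)]$ is at least $3/4$.

We then say that the recommender \emph{serves $N$ items}. When $n$ is a large multiple of $\log N$, the item with the largest dot product with $X$ is $Y$ with high probability. So this asks that the top of the dot product ordering be preserved.

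\item The \emph{softmax gain} $\mathcal I=\E\big[s(X,Y)-\log\int e^{s(X,y)}d\gamma(y)\big]$ is large.

This is the population form of the softmax, or InfoNCE, training objective [Oord]. Whenever we use it, we assume $f,g\in L^2(\gamma)$ and $b\in L^1(\gamma)$.
\end{enumerate}

Call a recommender \emph{gated} if $b=0$, the codes $g(y)$ are nonnegative and all have the same norm, and $f(x)$ is obtained from $g(x)$ by setting some coordinates to zero. A global positive factor, the inverse temperature, may multiply the score. Such an $f$ is a $ReLU$ of $g$ with an input-dependent threshold. Dot product, Euclidean distance and (when $f(x)\neq0$) cosine similarity give the same ranking for these codes.

\section{Results}
Logarithms are natural and $I(\cdot\,;\cdot)$ is mutual information. Constants $c,C>0$ are absolute unless stated otherwise. We use four standard facts.

\begin{itemize}
\item[(D)] $\E\,T(A,B)\le I(A;B)+\log\E\,e^{T(A,B')}$, where $B'$ is a copy of $B$ independent of $A$ [Donsker].

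\item[(H)] Let $G,G'$ be standard Gaussian vectors with correlation $\kappa\in(0,1)$. Then $\E\,h(G)h(G')\le\|h\|_{1+\kappa}^2$, and $\|\E[h(G')\mid G]\|_p\le\|h\|_2$ for $1\le p\le1+\kappa^{-2}$ [Nelson].

\item[(L)] Let $U$ be generated from $X$ with density $p(u\mid x)$. If $\sqrt p$ is Lipschitz in $x$, then $I(X;U)\le2\,\E\int|\nabla_x\sqrt{p(u\mid X)}|^2du$. If $X_0$ is standard Gaussian with correlation $\kappa$ to $X$, then $I(X_0;U)\le\kappa^2I(X;U)$. These are the logarithmic Sobolev inequality and its integrated form [Gross].

\item[(V)] Under any probability measure, a class of sets of VC dimension at most $D$ has an $\eps$-cover in $L^1$ of size at most $(C/\eps)^D$ [Haussler]. With probability at least $0.95$, every set of the class that misses $N\ge2$ independent samples has measure at most $CD(\log N)/N$ [Haussler--Welzl].
\end{itemize}

If $f$ is linear, then $I(f(X);Y)\le m\log(1/\sigma)$. Together with (D) and Fano's inequality, this gives the first row of the table. To do better we need a partition in which most users can be almost certain of the cell that contains their item.

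\begin{lemma}
For each $\eps\in(0,1/2)$ there are $c,C>0$ with the following property. Let $q\ge C$ be an integer with $\sigma^2\log q\le c$, and let $k=\lceil C\log q\rceil$. In dimension $k$ there are $h:\R^k\to\{1,\dots,q\}$ and $S\subset\R^k$ with $\gamma(S)\ge1-\eps$ such that, for all $x\in S$,
$$\gamma(h=h(x))\le q^{-1+\eps},\qquad P_x(h\ne h(x))\le\eta:=\exp\Big(-\frac{c}{\sigma^2\log q}\Big).$$
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_q$ independently from $\gamma$, and let $h(x)$ be the first index maximizing $\ip{a_i}x$. For fixed $x\ne0$, the numbers $\xi_i=\ip{a_i}x/|x|$ are independent standard normals. Define $t$ by $\Pr[\xi_1>t]=1/q$, so that $t^2\le2\log q$ and $t^2\sim2\log q$. Put $M=\max_i\xi_i$ and $u_j=t(M-\xi_j)$. Call $x$ good if
$$|M-t|\le A/t,\qquad u_j\ge1/A\ \text{ for } j\ne h(x),\qquad \sum_je^{-2u_j}\le e^{4A}.$$
The points $t(\xi_i-t)$ converge to a Poisson process of intensity $e^{-u}du$. Hence the first two conditions hold with probability at least $1-\eps/20$ when $A=A(\eps)$ and then $q$ are large. The normal density satisfies $\phi(\xi)\le\phi(t)e^{-t(\xi-t)}$, so for large $q$
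$$\E\sum_je^{2t(\xi_j-t)}\one\{\xi_j\le t+A/t\}\le q\phi(t)e^A/t\le2e^A.$$
By Markov's inequality, the first condition holds and the third fails with probability at most $2e^{-A}\le\eps/20$. Therefore the good set has measure at least $1-\eps/4$ with probability at least $3/5$. For large $C$, all $|a_i|\le(1+\eps/10)\sqrt k$ with probability at least $1/2$. Fix vectors with both properties.

The good points of cell $i$ satisfy $\ip{a_i}x\ge(t-A/t)|x|$. A cap $\{\ip ex\ge\theta|x|\}$ with $|e|=1$ has measure at most $e^{-k\theta^2/2}$ [Ball], so these points have measure at most $q^{-1+\eps/2}$ for large $q$. At most $q^{1-\eps}$ cells have measure above $q^{-1+\eps}$, and their good points have total measure at most $q^{-\eps/2}$. Let $S$ consist of the other good points with $|x|\ge\sqrt k/2$. Then $\gamma(S)\ge1-\eps$ for large $q$.

Let $x\in S$ and $j\ne h(x)$. Under $P_x$, the Gaussian variable $\ip{a_{h(x)}-a_j}Y$ has mean at least $\sqrt k\,u_j/(4t)$ and standard deviation at most $3\sigma\sqrt k$. It is nonpositive with probability at most $e^{-\lambda u_j}$, where $\lambda=1/(576A\sigma^2\log q)$. For small $c$ we have $\lambda\ge16A^2\geq 4$, and then
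$$\sum_{j\ne h(x)}e^{-\lambda u_j}\le e^{-\lambda/(2A)}\sum_je^{-2u_j}\le e^{-\lambda/(4A)}.\qedhere$$
\end{proof}

We apply this partition to many blocks of coordinates. An item always reports its cells, while a user reports only those of which it is sure. Put
$$B_*=\max\Big\{\frac1\sigma,\ \frac1{\sigma^2\log2m}\Big\}.$$

\begin{prop}
For each $\eps\in(0,1/4]$ there is $c>0$ such that the following hold whenever $m\ge2$, $\sigma\le c$ and $n\ge mB_*$.
\begin{itemize}
\item[(a)] Some gated recommender has recall at least $1-\eps$ for all $N\le\exp(cmB_*)$.
\item[(b)] If $m\ge1/c$ and $B\le cB_*$ is a positive integer, some gated recommender with codes in $\{0,\dots,2^B-1\}^m$ has recall at least $1-\eps$ for all $N\le2^{(1-\eps)mB}$.
\item[(c)] Some gated recommender has $\mathcal I\ge cm/\sigma$.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma 1 with $\eps_0=(\eps/6)^2$. Let $q$ be large in terms of $\eps$, with $\log q\le c_1B_*$. If $c_1=c_1(\eps)$ is small, then the lemma applies, $k\le B_*$, and
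\begin{equation}\label{eq:eta}
\eta\le q^{-5}\ \text{ if }\log q\le\frac{c_1}\sigma,\qquad \eta\le\frac{\eps_0}m\ \text{ if }\log q\le\frac{c_1}{\sigma^2\log2m}.
\end{equation}
Take distinct vectors $e_1,\dots,e_q\in[0,\infty)^w$ of equal norm whose squared distances differ by a factor of at most $q^3$. Let $\ell=\lfloor m/w\rfloor$, and let $x_1,\dots,x_\ell\in\R^k$ be disjoint blocks of coordinates of $x$. Padding with zeros, define
$$g(x)=\big(e_{h(x_j)}\big)_{j\le\ell},\qquad f(x)=\big(\one_S(x_j)\,e_{h(x_j)}\big)_{j\le\ell}.$$
At inverse temperature $K$, the score is a function of $x$ minus $\sum_jd_j(x,y)$, where
$$d_j(x,y)=\tfrac K2\one_S(x_j)\,|e_{h(x_j)}-e_{h(y_j)}|^2.$$
Choose $K$ so that $d_j\in\{0\}\cup[q,q^4]$. For $x_j\in S$,
\begin{equation}\label{eq:mgf}
\int e^{-d_j(x,y)}d\gamma(y)\le q^{-1+\eps_0}+e^{-q}\le2q^{-1+\eps_0}.
\end{equation}

With probability at least $1-\eps_0$ we have $\sum_jd_j(X,Y)\le\ell$. This follows from Markov's inequality in the first case of \eqref{eq:eta} and from a union bound in the second. By Markov's inequality again, with probability at least $1-\sqrt{\eps_0}$ at least $(1-\sqrt{\eps_0})\ell$ blocks of $X$ lie in $S$. For such $X$, \eqref{eq:mgf} and independence of the blocks give
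$$\Pr\Big[\sum_jd_j(X,Y_i)\le\ell\ \Big|\ X\Big]\le(2e)^\ell q^{-(1-2\sqrt{\eps_0})\ell}.$$
If $N\le q^{(1-\eps/2)\ell}$, the sum of these probabilities over $i$ is at most $(2e\,q^{-\sqrt{\eps_0}})^\ell\le\eps_0$. The recall is then at least $1-\eps$.

For (a), take $w=2$ and $q=\lfloor e^{c_1B_*}\rfloor$, with the $e_i$ equally spaced on a quarter circle.

For (b), take $w$ large in terms of $\eps$. As in [Behrend], the pigeonhole principle gives $q=\lceil2^{B(w-2)}/w\rceil$ vectors of equal norm in $\{0,\dots,2^B-1\}^w$. Their squared distances lie in $[1,w4^B]\subset[1,q^3]$. For small $c$ we have $\log q\le c_1B_*$ and $q^{(1-\eps/2)\ell}\ge2^{(1-\eps)mB}$.

For (c), use the quarter circle with $q=\lfloor e^{c_1/\sigma}\rfloor$. By \eqref{eq:eta} and \eqref{eq:mgf}, each block contributes at least $(1-\eps_0)\log(q^{1-\eps_0}/2)-1/q$ to $\mathcal I$.
\end{proof}

Part (b) is sharp. The items $Y,Y_1,\dots,Y_N$ are exchangeable, so with $2^{mB}$ available codes the code of $Y$ is unique with probability at most $2^{mB}/(N+1)$. A gated recommender can therefore use essentially all $B$ bits of each unit, for $B$ up to order $B_*$. Without the gate, only about $\log_2(1/\sigma)$ bits per unit are useful once $m\ge\sigma^{-2}$.

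\begin{prop}
Let $g:\R^n\to\R^m$ be measurable, and rank items by increasing $|g(x)-g(y)|$. This includes ranking by cosine similarity under any shared encoder. If $N$ items are served, then
$$\log N\le m\log(1/\sigma)+11m+8/\sigma^2.$$
\end{prop}

\begin{proof}
Assume $N>3$. Put $\alpha=3/N$ and let $\nu$ be the law of $g(X)$. Let $r(p)$ be the largest radius of an open ball about $p$ of $\nu$-measure at most $\alpha$. The function $r$ is $1$-Lipschitz. Put $\Delta=|g(X)-g(Y)|$. If $r(g(X))\le\Delta$, the closed ball of radius $\Delta$ about $g(X)$ has measure at least $\alpha$, and $Y$ wins with conditional probability at most $e^{-3}$. Hence $\Pr[r(g(X))>\Delta]\ge0.7$. By symmetry, with probability at least $0.4$ both $r(g(X))$ and $r(g(Y))$ exceed $\Delta$, and they are then within a factor $2$ of each other.

For $t>0$ and $z\in\R^m$, let $\varphi_{t,z}(x)$ be $\one\{t\le r(g(x))<4t\}$ times the square root of the density at $z$ of the normal law with mean $g(x)$ and covariance $t^2I/(m\sigma^2)$. With $d\mu=dz\,dt/(t\log4)$, define
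$$K(x,y)=\int\varphi_{t,z}(x)\varphi_{t,z}(y)\,d\mu=\int\one\{r(g(x)),r(g(y))\in[t,4t)\}\,e^{-m\sigma^2|g(x)-g(y)|^2/(8t^2)}\frac{dt}{t\log4}.$$
Then $K(x,x)\le1$, and the previous paragraph gives $\E K(X,Y)\ge\frac15e^{-2m\sigma^2}$.

Let $\theta=(1-\rho)/(1+\rho)\ge\sigma^2/4$. By (H) and interpolation, $\E\,\varphi(X)\varphi(Y)\le\|\varphi\|_1^{2\theta}\|\varphi\|_2^{2(1-\theta)}$. H\"older's inequality for $\mu$ gives $\E K(X,Y)\le(\E K(X,Y_1))^\theta$, and so
$$\E K(X,Y_1)\ge5^{-4/\sigma^2}e^{-8m}.$$
For an upper bound, fix $x$ and $t$. Tile $\R^m$ by half-open cubes of side $t/\sqrt m$, with a vertex at $g(x)$. A cube that contains a point $p$ with $r(p)\ge t$ has measure at most $\alpha$. Therefore
$$\E K(x,Y_1)\le\alpha\Big(2\sum_{j\ge0}e^{-\sigma^2j^2/8}\Big)^m\le\alpha(8/\sigma)^m.$$
Comparing the two bounds proves the claim.
\end{proof}

We now turn to arbitrary encoders. No counting bound is available, since a real coordinate can hold any amount of information and $I(X;Y)$ grows without limit in $n$. The next lemma takes its place.

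\begin{lemma}
Let $\mathcal F$ be a finite class of subsets of $\R^n$ of VC dimension at most $D$. Let $\psi$ be an $L$-Lipschitz function, $L\ge2$. Given $X=x$, draw $F\in\mathcal F$ with probability proportional to $\exp\psi(P_x(F))$. Then $I(X;F)\le CD^2\sigma^{-2}\log L$.
\end{lemma}

\begin{proof}
Put $\tau=\sigma^2/(8D)$ and write $X=\sqrt{1-\tau}\,X_0+\sqrt\tau\,G$ with $X_0,G$ independent standard Gaussians. By (L),
\begin{equation}\label{eq:sdpi}
I(X;F\mid X_0)=I(X;F)-I(X_0;F)\ge\tau I(X;F).
\end{equation}
Condition on a value of $X_0$, and let $Q$ be the conditional law of $Y$. The squared correlation of $G$ and $Y$ is now $\rho^2\tau/(\sigma^2+\rho^2\tau)\le1/(8D)$. By (H), $\|P_X(A)\|_{8D}\le\sqrt{Q(A)}$ for every set $A$. Thus, for any $M$ sets of $Q$-measure at most $\delta$,
\begin{equation}\label{eq:max}
\E\max_AP_X(A)\le M^{1/(8D)}\sqrt\delta.
\end{equation}
Let $\eps_j=2^{-j}L^{-4}$. For $A\in\mathcal F$, let $A^{(j)}$ be a nearest element of an $\eps_j$-cover in $L^1(Q)$ given by (V). There are at most $(C/\eps_j)^{2D}$ sets $A^{(j)}\triangle A^{(j+1)}$, each of measure at most $2\eps_j$. Since $\mathcal F$ is finite, $A^{(j)}=A$ up to a null set for large $j$. Summing \eqref{eq:max} over $j$ shows that
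$$\omega(x):=\max_{A\in\mathcal F}P_x(A\triangle A^{(0)})\quad\text{satisfies}\quad\E\,\omega(X)\le C\sum_{j\ge0}\eps_j^{1/4}\le C/L.$$
Given $X=x$ and $F^{(0)}$, the law of $F$ has density at most $e^{2L\omega(x)}$ relative to the uniform law on $\{A:A^{(0)}=F^{(0)}\}$. That uniform law does not depend on $x$. So, still conditionally on $X_0$,
$$I(X;F)\le H(F^{(0)})+2L\,\E\,\omega(X)\le CD\log L.$$
Now average over $X_0$ and use \eqref{eq:sdpi}.
\end{proof}

\begin{prop}
For every $n$ and all measurable $f,g,b$, a recommender that serves $N$ items satisfies
$$\log N\le Cm^2\sigma^{-2}\log(2m/\sigma).$$
\end{prop}

\begin{proof}
Assume $N\ge2$. Put $D=m+2$ and $z(y)=(1,b(y),g(y))$. The sets $F_u=\{y:\ip u{z(y)}>0\}$, $u\in\R^D$, have VC dimension at most $D$. Consider the cone
$$\mathcal K=\{u:\ip u{z(Y_i)}\le0\text{ for all }i\}.$$
By (V), we can fix $Y_1,\dots,Y_N$ so that the conditional recall is at least $0.7$ and $\gamma(F_u)\le\alpha:=CD(\log N)/N$ for all $u\in\mathcal K$. The vector $u_x=(-\max_is(x,Y_i),1,f(x))$ lies in $\mathcal K$, and $Y$ wins exactly when $Y\in F_{u_X}$.

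The cone $\mathcal K$ has a set of at most $(2N)^D$ generators: at most $2D$ for its lineality space, and at most $2N^{D-1}$ extreme rays for its pointed part. Let $\mathcal F$ consist of the corresponding sets $F_u$. By Carath\'eodory's theorem, $F_{u_x}$ is covered by at most $D$ members of $\mathcal F$. Hence $\phi(A,x)=\min\{1,DP_x(A)\}$ satisfies
$$\E\max_{A\in\mathcal F}\phi(A,X)\ge\E P_X(F_{u_X})\ge0.7.$$
Draw $F\in\mathcal F$ with probability proportional to $e^{\beta\phi(F,X)}$, where $\beta=10D\log2N$. The mean of $\phi$ under this law is within $(\log|\mathcal F|)/\beta$ of its maximum, so $\E\,\phi(F,X)\ge0.6$. If $X$ is replaced by an independent copy, this expectation is at most $D\alpha$.

For $\lambda\ge0$ we have $e^{\lambda\phi}\le1+e^\lambda\phi$. Applying (D) to $\lambda\phi$ with $\lambda=\log(1/(D\alpha))$, and then Lemma 2 with $L=\beta D$, gives
$$0.6\log\frac1{D\alpha}-\log2\le I(X;F)\le CD^2\sigma^{-2}\log(\beta D).$$
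(The first inequality is trivial if $\lambda<0$.) Thus $\log N\le CD^2\sigma^{-2}\log(D\log2N)$, which implies the claim.
\end{proof}

The softmax gain behaves differently, because it charges for the size of a rare ranking error as well as for its probability. To bound it, we find an ellipsoid that contains the item code with high probability, is not too large in any direction, and reveals little about the user.

\begin{lemma}
Let $Z\in\R^D$, $D\ge2$, be a bounded function of $Y$ and of independent randomness. Suppose that $\|v\|_x:=\E[\,|\ip vZ|\mid X=x]\ge c_0|v|$ for some $c_0>0$ and all $x,v$. Let $r_0\ge512D\log2D$ and $r_k=r_0(1-\frac1{256D})^{-k}$. There are an integer $K$ and a random variable $U$, generated from $X$ alone, that determines Euclidean norms $|\cdot|_0,\dots,|\cdot|_K$ on $\R^D$ such that:
\begin{itemize}
\item[(i)] the dual norms satisfy $|v|_k^*\le e^{r_k}\|v\|_X$ for all $v$;
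\item[(ii)] $|Z|_K\le1$, and $\Pr[\,|Z|_k\le1<|Z|_{k-1}]\le2De^{-r_k/16}$ for $1\le k\le K$;
\item[(iii)] $I(X;U)\le CD^3/(\sigma^2r_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|\cdot|_K$ be a fixed multiple of the standard norm with $|Z|_K\le1$, and take $K$ so large that (i) holds for it. We construct $|\cdot|_{k-1}$ from $|\cdot|_k$ by a random step, and $U$ records the outputs of all steps. Use coordinates in which $|\cdot|_k$ is the standard norm, and put
$$r=r_k,\qquad w=\frac{\sqrt r}{32D},\qquad\delta=\frac r{32D}\ge16\log2D,\qquad\eps=e^{-\delta/4}.$$

\emph{The spectrum.} Let $\Sigma(x)=\E[ZZ^T\one\{|Z|\le1\}\mid X=x]$, with ordered eigenvalues $\lambda_j(x)$, and put $a_j=\sqrt{\log(2/\lambda_j)}$. For unit vectors $u,u',e$, the derivative of $u^T\Sigma u'$ in direction $e$ is
$$(\rho/\sigma)\,\E[\ip We\ip uZ\ip{u'}Z\one\{|Z|\le1\}\mid X=x].$$
Jensen's inequality and $\E e^{\ip We^2/4}=\sqrt2$ give $\E[h\ip We^2]\le4\,\E h\,\log(2/\E h)$ for $0\le h\le1$. By Cauchy--Schwarz,
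\begin{equation}\label{eq:grad}
|\nabla(u^T\Sigma u')|^2\le4\sigma^{-2}(u^T\Sigma u)(u'^T\Sigma u')\log\frac2{u^T\Sigma u}.
\end{equation}
Taking $u=u'$ and using the min-max principle shows that each $a_j$ is either $(1/\sigma)$-Lipschitz or identically infinite.

\emph{The step.} For $\theta\in[\sqrt r/4,\sqrt r/2]$ define
$$\chi(\theta,x)=\min\Big\{1,\big(w^{-1}\min_j|\theta-a_j(x)|-1\big)^+\Big\}.$$
This equals $1$ outside a set of length at most $4wD=\sqrt r/8$, so $\int\chi^2d\theta\ge\sqrt r/8$. Draw $\theta$ with density proportional to $\chi(\theta,X)^2$. Let $\Pi$ be the orthogonal projection onto the eigenvectors with $a_j<\theta$. If $a_i<\theta<a_j$, then $a_i\le\theta-w$ and $a_j\ge\theta+w$, so
\begin{equation}\label{eq:gap}
\lambda_i\ge e^{-r/4},\qquad\lambda_j\le2\eps^2e^{-r/16},\qquad\lambda_j/\lambda_i\le e^{-\delta}.
\end{equation}
Let $\Xi$ be a $D\times D$ matrix with independent entries of density $\cos^2(\pi t/2)$ on $[-1,1]$. Output $\theta$ and $\hat\Pi=\Pi+(\eps/D)\Xi$, so that $\|\hat\Pi-\Pi\|_{op}\le\eps$. Define
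$$|z|_{k-1}^2=\tfrac15\big(|z|^2+\eps^{-2}|z-\hat\Pi z|^2\big).$$

\emph{Proof of (i).} By \eqref{eq:gap} and induction,
$$e^{-r/4}|\Pi v|^2\le v^T\Sigma v\le|v|\,\|v\|_X\le e^r\|v\|_X^2.$$
Hence $|\Pi v|\le e^{5r/8}\|v\|_X\le\eps e^r\|v\|_X$. Writing $\ip vz=\ip{\hat\Pi^Tv}z+\ip v{z-\hat\Pi z}$ gives
$$|v|_{k-1}^*\le\sqrt5\,(|\Pi v|+2\eps|v|)\le3\sqrt5\,\eps e^r\|v\|_X\le e^{r-\delta/8}\|v\|_X,$$
and $r-\delta/8=r_{k-1}$.

\emph{Proof of (ii).} If $|Z|\le1$ and $|Z-\Pi Z|\le\eps$, then $|Z|_{k-1}\le1$. Given $X$, the vector $Z$ is independent of $U$. By Markov's inequality and \eqref{eq:gap}, the event that $|Z|\le1$ and $|Z-\Pi Z|>\eps$ has conditional probability at most $\eps^{-2}\sum_{a_j>\theta}\lambda_j\le2De^{-r/16}$.

\emph{Proof of (iii).} Call $\int|\nabla_x\sqrt p|^2$ the energy of a conditional density $p$. By the chain rule for Fisher information, the expected energies of successive outputs add. Since $\chi$ is $1/(\sigma w)$-Lipschitz in $x$, the energy of $\theta$ is at most
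$$\frac{\int|\nabla_x\chi|^2d\theta}{\int\chi^2d\theta}\le\frac2{\sigma^2w^2}\le\frac{CD^2}{\sigma^2r}.$$
Where $\chi>0$, the projection $\Pi$ is smooth in $x$. Fix orthonormal eigenvectors $u_j$ at such a point. First-order perturbation theory, \eqref{eq:grad} and \eqref{eq:gap} give
$$\sum_{l=1}^n\|\partial_l\Pi\|_{HS}^2=2\sum_{a_i<\theta<a_j}\frac{|\nabla(u_i^T\Sigma u_j)|^2}{(\lambda_i-\lambda_j)^2}\le C\sigma^{-2}rD^2e^{-\delta}.$$
In particular, the square root of the joint density of $(\theta,\hat\Pi)$ is Lipschitz in $x$. The energy of $\hat\Pi$ given $\theta$ is $(\pi D/2\eps)^2$ times the last sum, hence at most $C\sigma^{-2}rD^4e^{-\delta/2}$. This is at most $CD^2/(\sigma^2r)$, because $r=32D\delta$ and $D^4\le e^{\delta/4}$. Finally $\sum_k1/r_k\le256D/r_0$, and (L) gives (iii).
\end{proof}

\begin{prop}
For every $n$ and every recommender, $\mathcal I\le Cm^2(1/\sigma+\log m)$. Consequently, for each fixed $m\ge2$, the supremum of $\mathcal I$ over all $n$ and all encoders is $\Theta(1/\sigma)$ as $\sigma\to0$.
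\end{prop}

\begin{proof}
Assume $\mathcal I>0$. Replace $g$ and $b$ by their conditional expectations on a fine finite partition. This changes $\E s(X,Y)$ arbitrarily little, and by Jensen's inequality it does not increase $\int e^{s(x,y)}d\gamma(y)$. So we may assume that $g$ and $b$ take finitely many values.

Put $D=m+2$ and $Z=(1,(b(Y),g(Y))+\zeta)$, where $\zeta$ is independent and uniform on $\{-\eta,\eta\}^{m+1}$ for a small $\eta>0$. Then $Z$ satisfies the hypotheses of Lemma 3. Let $v(x)=(-\Lambda(x),1,f(x))$, with $\Lambda(x)$ chosen so that $\E e^{\ip{v(x)}Z}=1$ under the marginal law of $Z$. The variable $T=\ip{v(X)}Z$ is integrable, and $\E T\ge\mathcal I-\frac12\eta^2(1+\E|f(X)|^2)$. It is therefore enough to bound $\E T$ under the assumption $\E T\ge0$.

Apply Lemma 3 with $r_0=512D(1/\sigma+\log2D)$, and let $\kappa$ be the least $k$ with $|Z|_k\le1$. Since $r_k\ge r_0+k$, property (ii) gives $\E\kappa\le C$ and $\E r_\kappa\le r_0+C$. In particular $H(\kappa)\le C$. Partition the unit ball of $|\cdot|_k$ into at most $(17e^{r_k})^D$ cells of diameter at most $e^{-r_k}/4$ in that norm. Let $V$ record $\kappa$ and the cell of $Z$ at level $\kappa$. Then $H(V\mid U)\le CDr_0$.

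Draw $\tilde Z$ from the law of $Z$ given $(U,V)$, conditionally independently of $(X,Z)$. It has the same marginal law as $Z$, and by (iii)
$$I(X;\tilde Z)\le I(X;U)+H(V\mid U)\le\frac{CD^3}{\sigma^2r_0}+CDr_0\le CDr_0.$$
Put $\tilde T=\ip{v(X)}{\tilde Z}$. Since $e^{t^+}\le1+e^t$, (D) gives $\E\tilde T^+\le CDr_0+\log2$. The vectors $Z$ and $\tilde Z$ lie in the same cell, so (i) gives
$$\E|T-\tilde T|\le\tfrac14\E\|v(X)\|_X=\tfrac14\E|T|\le\tfrac12\E T^+.$$
Hence $\E T\le\E T^+\le2\,\E\tilde T^+\le CDr_0$, which is the stated bound. The matching lower bound is Proposition 1(c).
\end{proof}

These results say where the choice of activation matters. When the same activation is applied to users and items and codes are compared by cosine similarity, no choice improves the leading term $m\log(1/\sigma)$ for large $m$. When the activation can silence a user's unreliable units, the capacity per unit becomes a power of $1/\sigma$. A $ReLU$ does this directly through its zeros, and a $sigmoid$ can imitate it when driven into saturation. Zeros are therefore no reason to reject an activation.

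\section{Conclusion}
For Gaussian features, a gate on the user side lets a dot product recommender serve far more items than linear encoders, or than any shared encoder with cosine similarity. With $B$-bit codes and $B\le cB_*$, it asymptotically attains the optimal exponent $mB$. At unlimited precision and fixed $m\ge2$, the optimal $\log N$ has order $1/\sigma^2$ up to a logarithm, and the optimal softmax gain has order exactly $1/\sigma$. The softmax objective can thus understate ranking capacity by a square root.

Three questions remain. Our bounds at unlimited precision leave the power of $m$ between $1$ and $2$. Proposition 2 does not cover unnormalized dot products of shared codes. Finally, the gated encoder uses very wide hidden layers and unoptimized constants, and we do not know whether training finds a comparable one.

\section*{References}
{\small
\noindent[Alon] N. Alon, P. Frankl, V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

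\noindent[Andoni] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. Practical and optimal LSH for angular distance. NeurIPS, 2015.

\noindent[Ball] K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.

\noindent[Bangachev] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

\noindent[Baptista] R. Baptista, A. Stuart, S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134.

\noindent[Behrend] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.

\noindent[Donsker] M. Donsker, S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math., 1975.

\noindent[Gross] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

\noindent[Gulati] P. Gulati, E. Abdelaleem, A. Sederberg, I. Nemenman. Mutual information and task-relevant latent dimensionality. arXiv:2602.08105.

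\noindent[Haussler] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory A, 1995.

\noindent[Haussler--Welzl] D. Haussler, E. Welzl. $\eps$-nets and simplex range queries. Discrete Comput. Geom., 1987.

\noindent[Hollingsworth] K. Hollingsworth, K. Bowyer, P. Flynn. The best bits in an iris code. IEEE TPAMI, 2009.

\noindent[Kamath] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

\noindent[Luan] Y. Luan, J. Eisenstein, K. Toutanova, M. Collins. Sparse, dense, and attentional representations for text retrieval. arXiv:2005.00181.

\noindent[McSherry] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

\noindent[Motwani] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.

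\noindent[Nelson] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

\noindent[Neyshabur] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov, N. Srebro. The power of asymmetry in binary hashing. arXiv:1311.7662.

\noindent[Oord] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

\noindent[Poole] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. arXiv:1905.06922.

\noindent[Susman] A. Susman. Theoretically informed selection of latent activation in autoencoder based recommender systems. arXiv:2411.04315.

\noindent[Weller] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
}

\end{document}
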